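# Logistic Regression under Symmetric Label Noise: Exact Invariance and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label-noise robust logistic regression (rLR) has been reported to behave like ordinary logistic regression (LR) when labels are flipped symmetrically. We determine how far this holds for the population solutions, when the true labels follow a logistic model in dimension $m\ge2$. For inputs with finite variance, the two decision boundaries agree for every true weight vector if and only if the input is elliptically symmetric up to sign. For inputs in the unit ball, we find the worst-case excess error of LR up to absolute constants, at every noise rate and every bound on the weights. For centred isotropic inputs with bounded Poincaré constant, no intercept, and a uniformly random weight vector of fixed length, we give the leading term of the rotation of the boundary. The mean angle is $O(1/m)$, and this order is attained.

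**Keywords:** label noise, logistic regression, elliptical symmetry, lower bounds, Poincaré inequality.

## 1 Introduction

A classifier is usually trained on recorded labels but judged on true ones. When the two may differ, the learner can either model the flipping process or ignore it. The case for ignoring it looks strongest when both classes are flipped at the same rate, since the Bayes classifier is then unchanged.

Bootkrajang and Kabán [4] analyse rLR, which includes the flipping probabilities in the likelihood. They explain its robustness through a re-weighting of the gradient, and they bound its loss on the observed labels. Supported by a synthetic example, they also conclude that it behaves like LR under symmetric flipping. This cannot hold for all inputs, because symmetric noise can reduce LR to chance level on suitably placed points [16], see also [17]. We ask exactly when the conclusion holds, and by how much it fails otherwise.

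Several lines of work bear on this question. Flipping changes the link function [18], and a wrong link preserves the direction of the weights when the input is elliptical [15, 19]. The condition behind that result is linearity of conditional expectations, which is characterised in [6, 11]. It protects against all links at once, so its necessity for a single noise rate is a separate matter. The condition holds approximately for most directions in high dimension [10, 20]. For independent whitened coordinates, generalised linear and least squares coefficients are proportional up to a relative error of order $m^{-1/2}$ [7]. Error bounds for LR under arbitrary noise appear in [8, 12], but they are stated in terms of the best achievable error, which in a logistic model is positive even without flips.

We prove three results, each for true labels that follow a logistic model.

- Theorem 1 characterises exact invariance. With finite variance, invariance for all weights at one noise rate already forces elliptical symmetry up to sign.
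- Theorem 2 gives matching upper and lower bounds on the worst-case excess error of LR on the true labels, for bounded inputs and weights.
- Theorem 3, our main result, treats centred isotropic inputs that satisfy a Poincaré inequality, with no independence assumption and no intercept. For a random true direction, the noise turns the normal of the boundary down the gradient of the input's kurtosis, by a mean angle $O(1/m)$. We find the exact constant for i.i.d. coordinates.

The last rate is the square of the $m^{-1/2}$ that earlier bounds suggest. An example shows that sub-Gaussian tails and a concentrated norm are not enough to obtain it.

## 2 Robust and Ordinary Logistic Regression

Let $x\in\mathbb R^m$, $m\ge2$, be the input. Throughout, $\mathbb E\|x\|<\infty$ and $x$ is not concentrated on a hyperplane through the origin. The true label satisfies $p(y=1|x)=\sigma(w^Tx)$, where $w\ne0$ and $\sigma(s)=1/(1+e^{-s})$. It is flipped with probability $\gamma\in(0,1/2)$, independently of everything else. With $\kappa=1-2\gamma$, the observed label obeys

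$$p(\tilde y=1|x)=\gamma+\kappa\,\sigma(w^Tx).\tag{1}$$

Given $\gamma$, rLR fits eq. (1), so its expected log-likelihood is maximised exactly at $w$. To describe LR, put

$$g(s)=\tanh(s/2),\qquad A(v)=2\,\mathbb E\log\cosh(v^Tx/2),\qquad G(v)=\nabla A(v)=\mathbb E[g(v^Tx)\,x].$$

The expected loss of LR at $v$ is $\log2+\frac12[A(v)-\kappa v^TG(w)]$. It is strictly convex and at least $\gamma\,\mathbb E|v^Tx|$. Hence it has a unique minimiser $\tilde w$, which is non-zero and is determined by

$$G(\tilde w)=\kappa\,G(w).\tag{2}$$

We say that the boundary is *preserved at $w$* if $\tilde w$ is a positive multiple of $w$. The excess error of LR on the true labels is

$$\mathcal E=\mathbb E\big[\,|g(w^Tx)|\;\mathbf 1\{w\text{ and }\tilde w\text{ classify }x\text{ differently}\}\big].\tag{3}$$

We write $\pm x$ for $x$ multiplied by an independent fair sign. It is *elliptical* if an invertible linear image of it is rotation invariant. The letter $Z$ denotes a standard normal variable.

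## 3 Results

### 3.1 When the boundary is preserved exactly

We begin by identifying the inputs for which the conclusion of [4] holds without error.

**Theorem 1.** *Fix $\lambda>0$.*

*(a) The boundary is preserved for all $0<\|w\|\le\lambda$ and all $\gamma\in(0,1/2)$ if and only if the law of $|v^Tx|/\mathbb E|v^Tx|$ is the same for all $v\ne0$.*

*(b) Suppose $\mathbb E\|x\|^2<\infty$, and fix one $\gamma$. The boundary is preserved for all $0<\|w\|\le\lambda$ if and only if $\pm x$ is elliptical.*

*(c) Suppose $x$ is bounded and $\pm x$ is not elliptical. Then, for each $\gamma$, the boundary is preserved only on a Lebesgue-null set of $w$.*

*Proof.* Assume first the distributional condition in (a). Then $A(v)=a(N(v))$, where $N(v)=\mathbb E|v^Tx|$, and $a'$ is continuous and strictly increasing with $a'(0)=0$. Thus $N=a^{-1}\circ A$ is differentiable away from zero, and

$$G(cw)=a'(cN(w))\nabla N(w),\qquad c>0.$$

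Some $c\in(0,1)$ therefore gives $G(cw)=\kappa G(w)$. This proves sufficiency in (a), and also in (b), since elliptical laws satisfy the condition.

For necessity, we first show in both cases that

$$G(cw)\text{ is parallel to }G(w)\quad\text{for }0<c<1,\ 0<\|w\|\le\lambda.\tag{4}$$

If $\tilde w=cw$, then $w^TG(cw)=\kappa w^TG(w)$. The left side is continuous and strictly increasing in $c$, and vanishes at $c=0$. So $c\in(0,1)$, and in case (a) it runs through all of $(0,1)$ as $\kappa$ does. This gives eq. (4).

In case (b), we apply the hypothesis repeatedly and obtain $c_j\downarrow0$ with $G(c_jw)=\kappa^jG(w)$. By dominated convergence, $G(c_jw)/c_j\to\Sigma w/2\neq0$, where $\Sigma=\mathbb E xx^T$. Hence $G(w)$ is parallel to $\Sigma w$ throughout the ball, which again gives eq. (4).

The function $\tanh$ is bounded on the sector $|\arg z|\le\pi/4$, so $c\mapsto G(cw)$ is analytic on $(0,\infty)$. Therefore eq. (4) extends to all $c>0$, and then to all $w\neq0$.

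The level set $\{A=1\}$ is a $C^1$ radial image of the unit sphere, so any two of its points are joined by a $C^1$ path $v(s)$ within it. Along this path $G(v)^Tv'=0$, and hence

$$\frac{d}{ds}A(tv(s))=t\,G(tv)^Tv'=0\qquad\text{for every }t>0.$$

The function $t\mapsto A(tv)$ is thus the same for all $v$ in the level set.

This function determines the law of $\xi=|v^Tx|$. Indeed, its derivative is $\mathbb E[\xi g(t\xi)]$, which tends to $\mathbb E\xi$ as $t\to\infty$, and for $0<p<1$,

$$\int_0^\infty t^{-p}\,\mathbb E[\xi(1-g(t\xi))]\,dt=\mathbb E\xi^p\int_0^\infty s^{-p}(1-g(s))\,ds.$$

The moments $\mathbb E\xi^p$ on an interval of $p$ determine the law, by uniqueness of the two-sided Laplace transform. This proves (a). With finite variance, the scale of $|v^Tx|$ is proportional to $(v^T\Sigma v)^{1/2}$. The characteristic function of $\pm x$ then depends only on $v^T\Sigma v$, which proves (b).

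For (c), $G$ is real analytic with positive definite Jacobian, so $\tilde w$ is a real analytic function of $w\in\mathbb R^m$. By (b), some minor $w_i\tilde w_j-w_j\tilde w_i$ is not identically zero, and its zero set is null. □

The laws in (a) are, up to sign, the multivariate versions of Eaton [5]. They include independent symmetric $\alpha$-stable coordinates with $1<\alpha<2$, so finite variance is needed in (b).

They never include a constant feature. If $x_1\equiv1$, every $|v^Tx|$ would be constant. So would $4x_2=(x_1+x_2)^2-(x_1-x_2)^2$, which would place $x$ in a hyperplane through the origin. Thus, with an intercept and finite variance, every noise rate moves some boundary.

### 3.2 Worst-case error analysis

We now work with the norm-bounded class used in [4]. Let $\mathcal E^*(\lambda,\gamma)$ be the supremum of eq. (3) over all dimensions, all inputs with $\|x\|\le1$, and all $0<\|w\|\le\lambda$. It is non-decreasing in $\lambda$. In this subsection all implied constants are absolute.

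Our lower bound uses three points in the plane, a layout that goes back to Long and Servedio [16]. We describe each point by its true score $u=w^Tx$ and its fitted score $v=\tilde w^Tx$. Its residual is $r(u,v)=\kappa g(u)-g(v)$.

**Lemma 1.** *Let $0<u_1<u_2\le\lambda$ and $v_1,v_2>0$, with residuals $r_1>0>r_2$. Suppose that $D=u_2/v_2-u_1/v_1>0$ and $0<s\le\min\{r_1v_1,|r_2|v_2\}$. Then*

$$\mathcal E^*(\lambda,\gamma)\gtrsim\min\{1,\,u_1,\,\sqrt{sD/\kappa}\}.$$

*Proof.* After decreasing $s$ if necessary, choose $u_0\in[-u_1,0)$ with $\kappa u_0g(u_0)=sD$. Since $ug(u)\le u^2/2$, we can have $|u_0|\ge\min\{u_1,\sqrt{sD/\kappa}\}$ for the original $s$.

Set $v_0=0$, $p_0=1$, and $p_j=s/(|r_j|v_j)\le1$ for $j=1,2$. Then

$$\sum_{j=0}^2p_jr_j\,(u_j,v_j)=(0,0).\tag{5}$$

The vectors $(u_1,v_1)$ and $(u_2,v_2)$ are linearly independent. So we may make $v_0$ slightly positive and keep eq. (5) by a small change of $p_1,p_2$.

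Place mass proportional to $p_j$ at

$$x_j=\big(u_j/\lambda,\ \epsilon(v_j-u_jv_2/u_2)\big).$$

For small $\epsilon>0$ these points lie in the unit disc. Take $w=(\lambda,0)$. The map $(u,v)\mapsto x$ is linear and invertible, so eq. (5) is eq. (2), and the scores fitted by LR are the $v_j$. The point $x_0$ has mass at least $1/4$, and $u_0<0<v_0$. Hence $\mathcal E\ge|g(u_0)|/4$. □

Using this construction, we obtain the worst case in every regime.

**Theorem 2.** *For all $\lambda>0$ and $\gamma\in(0,1/2)$,*

$$\mathcal E^*(\lambda,\gamma)\asymp\begin{cases}\gamma\lambda^3,&\lambda\le1,\\[2pt]\min\big\{1,\sqrt{\gamma\log(1+\gamma e^\lambda)}\big\},&\lambda\ge1.\end{cases}\tag{6}$$

*The lower bound is attained by three points in the plane.*

*Proof.* Let $\Lambda(u)$ be the logit of the observed label, so that $g(\Lambda(u))=\kappa g(u)$. Direct calculation gives

$$\Lambda'(u)=\frac{\kappa}{1+4\gamma(1-\gamma)\sinh^2(u/2)},\qquad u-\Lambda(u)=\log\frac{1-\gamma+\gamma e^u}{1-\gamma+\gamma e^{-u}}.\tag{7}$$

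We first prove the upper bound. LR minimises the expected Kullback–Leibler divergence from $\sigma(\Lambda(u))$ to $\sigma(v)$. Where the two decisions differ, Pinsker's inequality makes this divergence at least $\kappa^2g(u)^2/2$. The divergence from $\sigma(a)$ to $\sigma(b)$ is at most its symmetrised version, $(a-b)(\sigma(a)-\sigma(b))$. Comparing $\tilde w$ with $cw$ and using the Cauchy–Schwarz inequality, we get

$$\mathcal E^2\le\frac2{\kappa^2}\max_{|u|\le\lambda}\,(\Lambda(u)-cu)\big(\sigma(\Lambda(u))-\sigma(cu)\big).$$

For $\lambda\le1$ take $c=\kappa$, and note that $|\Lambda(u)-\kappa u|\lesssim\kappa\gamma\lambda^3$ by eq. (7). For $\lambda\ge1$ and $\gamma\le1/4$ take $c=1$. The two factors are then at most $\log(1+2\gamma e^\lambda)$ and $\gamma$ in absolute value. In the remaining case, $\mathcal E\le1$ suffices.

Next we prove the lower bound for $\lambda\le1$. Take $u_1=\lambda/2$ and $u_2=\lambda$. Since $\Lambda(u)/u=\int_0^1\Lambda'(tu)\,dt$, eq. (7) gives $\Lambda(u_j)/u_j\asymp\kappa$ and

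$$3\omega:=\Lambda(u_1)/u_1-\Lambda(u_2)/u_2\asymp\kappa\gamma\lambda^2.$$

Choose $v_1=\Lambda(u_1)-\omega u_1$ and $v_2=\Lambda(u_2)+\omega u_2$. Then $r_1>0>r_2$, and

$$|r_j|\asymp\omega\lambda,\qquad v_j\asymp\kappa\lambda,\qquad D\asymp\omega/\kappa^2.$$

Lemma 1 applies with $sD/\kappa\asymp\gamma^2\lambda^6$, as required.

Finally let $\lambda\ge1$. If $\lambda\le100$ or $\gamma\ge10^{-4}$, the right side of eq. (6) is $O(\gamma)$, and the case $\lambda=1$ suffices. Otherwise, by monotonicity, we may assume $100<\lambda\le1/(100\gamma)$, because the right side is already of constant order at the upper end of this range.

Put $L=\lambda-\Lambda(\lambda)<\lambda$. Then

$$L\ge\tfrac12\log(1+\gamma e^\lambda)\ge25\gamma\lambda^2.$$

The first inequality follows from eq. (7). For the second, $\gamma^{-1}\log(1+\gamma e^\lambda)$ decreases in $\gamma$, and at $\gamma=1/(100\lambda)$ it is at least $100\lambda(\lambda-\log(100\lambda))\ge50\lambda^2$.

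Take $(u_1,v_1)=(1,\,1-L/(4\lambda))$ and $(u_2,v_2)=(\lambda,\,\lambda-L/2)$. Concavity of $g$ on $[0,\infty)$ gives

$$r_1\ge g'(1)\frac{L}{4\lambda}-\gamma\ge\gamma\lambda,\qquad -r_2\ge\gamma g(\lambda)\ge\gamma/2.$$

Also $D\ge L/(4\lambda)$. Lemma 1 with $s=\gamma\lambda/4$ yields $\mathcal E^*\gtrsim\min\{1,\sqrt{\gamma L}\}$. □

For small $\gamma$, the worst-case error grows like $\gamma e^{\lambda/2}$ between $\lambda=1$ and $\lambda=\log(1/\gamma)$. It reaches a constant level only when $\lambda$ is of order $1/\gamma$.

### 3.3 Typical directions in high dimension

The inputs of Lemma 1 are tailored to $w$. We now fix the input and draw the direction of $w$ at random. Assume that $m\ge3$ and that, for all locally Lipschitz $F$,

$$\mathbb Ex=0,\qquad\mathbb Exx^T=I,\qquad\operatorname{Var}F(x)\le K\,\mathbb E\|\nabla F(x)\|^2.\tag{8}$$

Let $B=\sup_{\|z\|=1}\mathbb E|z^Tx|^3$. In this subsection, $O(\cdot)$ hides a factor $C(\lambda,B)K^{C_0}$ with $C_0$ absolute. This factor does not depend on $m$ or $\gamma$.

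**Lemma 2 (Gromov and Milman [9]).** *Under eq. (8), every 1-Lipschitz $F$ satisfies $(\mathbb E|F(x)-\mathbb EF(x)|^p)^{1/p}\le Cp\sqrt K$ for $p\ge1$, with $C$ absolute.*

In particular, $B$ is bounded in terms of $K$. Every fixed moment of $\|x\|-\sqrt m$ is $O(1)$, and so is every fixed moment of $z^Tx$ for a unit vector $z$.

Let $\theta$ be uniform on the unit sphere, and let $P_\theta=I-\theta\theta^T$. We write $\|\cdot\|_2$ for the root mean square over $\theta$. The spherical gradient, Hessian and Laplacian are $\nabla_S$, $\nabla_S^2$ and $\Delta$. Let $\tau_N$ be one coordinate of a uniform unit vector in $\mathbb R^N$. For a symmetric tensor $T$ of order $\ell$, put $T[x]=\langle T,x^{\otimes\ell}\rangle$. We write $T^\circ$ for its traceless part and $\|T\|$ for its Frobenius norm.

**Lemma 3 (Spherical harmonics, adapted from [1, Ch. 2–3]).**

*(i) Harmonics of degree $\ell$ are eigenfunctions of $-\Delta$ with eigenvalue $\ell(\ell+m-2)$. For traceless $T$, we have $\|T[\theta]\|_2^2\le\ell!\,m^{-\ell}\|T\|^2$.*

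*(ii) For smooth $\phi$, the component of degree $\ell$ of $\theta\mapsto\phi(\theta^Tx)$ is $a_\ell(\|x\|)\,(x^{\otimes\ell})^\circ[\theta]/\ell!$, where $a_\ell(r)=\mathbb E\phi^{(\ell)}(r\tau_{m+2\ell})$.*

*(iii) Two unit-norm zonal harmonics of degree $\ell$, whose poles have inner product $t$, have inner product $Q_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}\,\tau_{m-1})^\ell$.*

Part (ii) combines the Funk–Hecke and Rodrigues formulas, with the constant fixed by taking $\phi(s)=s^\ell$. Part (iii) combines the addition theorem with Laplace's integral.

The next lemma is the main step. Bobkov, Chistyakov and Götze [3] control the fluctuations of random marginals under a Poincaré inequality at order $1/m$, up to a logarithm. For even smooth test functions we need order $m^{-3/2}$, together with the leading term and two derivatives. An expansion to that order is known for i.i.d. coordinates [2].

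**Lemma 4.** *Assume eq. (8). Let $\phi$ be even and smooth, with $|\phi^{(j)}(s)|\le(1+|s|)^4$ for $0\le j\le6$. Put $f_\phi(\theta)=\mathbb E_x\phi(\theta^Tx)$ and*

$$\delta=|\mathbb E\phi^{(4)}(Z)|\,m^{-1/2}+m^{-1}.$$

*Then*

$$\|\nabla_S^2f_\phi\|_2=O(\delta),\qquad\|\nabla_Sf_\phi\|_2=O(\delta m^{-1/2}),\qquad\|f_\phi-\mathbb E\phi(Z)\|_2=O(m^{-1}).$$

*Proof.* We first bound harmonic polynomials of $x$. Let $V_\ell$ and $M_\ell$ be the suprema of $\operatorname{Var}T[x]$ and $(\mathbb ET[x])^2$ over traceless symmetric $T$ of order $\ell$ with $\|T\|=1$.

The slices $T_a$, obtained by fixing one index, are traceless and satisfy $\sum_a\|T_a\|^2=1$. Moreover, $\partial_aT[x]=\ell\,T_a[x]$ and $\mathbb ET[x]=\sum_a\operatorname{Cov}(x_a,T_a[x])$. By eq. (8) and the Cauchy–Schwarz inequality,

$$V_\ell\le K\ell^2(V_{\ell-1}+M_{\ell-1}),\qquad M_\ell\le mV_{\ell-1}.$$

Isotropy gives $V_1=1$ and $M_1=M_2=0$. Successively, $V_2,V_3=O(1)$, then $M_3,M_4,V_4,V_5=O(m)$, and then $M_5,M_6,V_6=O(m^2)$. Hence

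$$\mathbb ET[x]^2=O(m^{\ell/2-1}),\qquad\ell=2,4,6.\tag{9}$$

Next we compare spherical and Gaussian averages. For $m\le N\le m+12$, let $\Psi_\varphi(r)=\mathbb E\varphi(r\sqrt N\tau_N)$. If $\varphi,\varphi',\varphi''$ have polynomial bounds, then so do $\Psi_\varphi$ and its first two derivatives, uniformly in $N$.

Suppose $\rho\ge0$, $\mathbb E\rho^2=1$, and $\sqrt m(\rho-1)$ has moments $O(1)$. Then $1-\mathbb E\rho=\frac12\mathbb E(\rho-1)^2$, so Taylor's formula gives $\mathbb E\Psi_\varphi(\rho)=\Psi_\varphi(1)+O(1/m)$. Taking $\rho^2=\chi_N^2/N$, and then $\rho=\|x\|/\sqrt m$ with $N=m$, yields

$$\Psi_\varphi(1)=\mathbb E\varphi(Z)+O(1/m),\qquad\mathbb E_\theta f_\phi=\mathbb E\phi(Z)+O(1/m).\tag{10}$$

Now let $f_\ell$ be the harmonic components of $f_\phi$. The odd ones vanish. By Lemma 3(i) and (ii),

$$\|f_\ell\|_2\le m^{-\ell/2}\sup_T\big|\mathbb E\big[a_\ell(\|x\|)\,T[x]\big]\big|,$$

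with the supremum over traceless unit $T$. Here $a_\ell(\|x\|)=\Psi_{\phi^{(\ell)}}(\rho)$, where $N=m+2\ell$ and $\rho=\|x\|/\sqrt N$. We treat three degrees separately, measuring errors in mean square over $x$.

- For $\ell=6$, we have $a_6=O(1)$. By eq. (9), $\|f_6\|_2=O(m^{-2})$.
- For $\ell=4$, eq. (10) gives $a_4=\mathbb E\phi^{(4)}(Z)+O(m^{-1/2})$. By eq. (9), $\|f_4\|_2=O(\delta/m)$.
- For $\ell=2$, we have $a_2=\Psi_{\phi''}(1)+\Psi_{\phi''}'(1)(\rho-1)+O(1/m)$. The constant term contributes nothing, because $\mathbb ET[x]=0$. By eq. (10) and Gaussian integration by parts, $\Psi'_{\phi''}(1)=\mathbb E[Z\phi'''(Z)]+O(1/m)=\mathbb E\phi^{(4)}(Z)+O(1/m)$. Hence $\|f_2\|_2=O(\delta/m)$.

For the higher degrees, let $x'$ be an independent copy of $x$. Let $t$ be the cosine of the angle between them, taken as zero if either vanishes. The modulus of the variable in Lemma 3(iii) is at most one, so

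$$\sup_{\ell\ge8}|Q_\ell(t)|\le\mathbb E_\tau(t^2+\tau_{m-1}^2)^4=O(t^8+m^{-4}).$$

Lemma 2 gives $\mathbb E(x^Tx')^{16}=O(m^8)$ and $\Pr(\|x\|<\sqrt m/2)=O(m^{-8})$. Thus $\mathbb Et^{16}=O(m^{-8})$. With $s=\theta^Tx$,

$$\Delta\phi(\theta^Tx)=(\|x\|^2-s^2)\phi''(s)-(m-1)s\phi'(s).$$

Its norm $R(x)=\|\Delta\phi(\theta^Tx)\|_2$ therefore satisfies $\mathbb ER(x)^2=O(m^2)$. We expand in zonal harmonics and apply the Cauchy–Schwarz inequality, first over $\ell$ and then over $(x,x')$:

$$\sum_{\ell\ge8}\|\Delta f_\ell\|_2^2\le\mathbb E\Big[R(x)R(x')\sup_{\ell\ge8}|Q_\ell(t)|\Big]=O(m^2\cdot m^{-4}).$$

Altogether $\|\Delta f_\phi\|_2=O(\delta)$. Bochner's formula on the sphere gives $\|\nabla_S^2f_\phi\|_2\le\|\Delta f_\phi\|_2$. Every non-zero eigenvalue of $-\Delta$ is at least $m-1$, so $\|\nabla_Sf_\phi\|_2=O(\delta m^{-1/2})$ and $\|f_\phi-\mathbb E_\theta f_\phi\|_2=O(\delta/m)$. Together with eq. (10), this proves the lemma. □

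To state the theorem, define

$$h(t)=\mathbb E[Zg(tZ)]=t\,\mathbb Eg'(tZ),\qquad\nu(t)=\frac{th'(t)}{h(t)}=\frac{\mathbb E[Z^2g'(tZ)]}{\mathbb Eg'(tZ)}.$$

Let $\mu\in(0,\lambda)$ solve $h(\mu)=\kappa h(\lambda)$. This is the length of $\tilde w$ when the input is standard Gaussian and $\|w\|=\lambda$. Put

$$\beta=\frac{\nu(\mu)-\nu(\lambda)}6,\qquad k(\theta)=P_\theta\,\mathbb E[(\theta^Tx)^3x]=\tfrac14\nabla_S\,\mathbb E(\theta^Tx)^4.$$

**Theorem 3.** *Let $m\geq 3$, assume eq. (8), and let $w=\lambda\theta$ with $\theta$ uniform on the unit sphere. For every $\lambda>0$ and $\gamma\in(0,1/2)$, we have $0<\beta<1/6$ and*

$$\mathbb E_\theta\Big\|\frac{\tilde w}{\|\tilde w\|}-\theta+\beta\,k(\theta)\Big\|=O(\gamma m^{-3/2}),\qquad\mathbb E_\theta\,\angle(\tilde w,w)=O(\gamma/m).\tag{11}$$

*Suppose in addition that the coordinates of $x$ are i.i.d. from a fixed law with $\mathbb Ex_1^4=3+c_4$. Then, for fixed $\lambda$ and $\gamma$, as $m\to\infty$,*

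$$m\,\angle(\tilde w,w)\longrightarrow\sqrt6\,\beta\,|c_4|\quad\text{in probability.}\tag{12}$$

*Proof.* The number $\nu(t)$ is the second moment of the density proportional to $g'(tz)e^{-z^2/2}$. For $t>t'\ge0$, the ratio $g'(tz)/g'(t'z)$ is strictly decreasing in $|z|$. Hence $\nu$ is positive and decreases strictly from $\nu(0)=1$. This gives $0<\beta<1/6$.

We first evaluate the residual of eq. (2) at $\mu\theta$, namely

$$e=\kappa G(\lambda\theta)-G(\mu\theta)=\mathbb E[\psi(\theta^Tx)\,x],\qquad\psi(s)=\kappa g(\lambda s)-g(\mu s).$$

Since $h'$ is bounded above and away from zero on $[0,\lambda]$, we have $\mu\asymp h(\mu)\asymp\kappa$ and $\lambda-\mu\asymp\gamma$, with constants depending only on $\lambda$. It follows that $\psi$ and its first six derivatives are $O(\min\{\kappa,\gamma\}(1+|s|))$. Note that $\min\{\kappa,\gamma\}\le4\kappa\gamma$.

The definition of $\mu$ gives $\mathbb E[Z\psi(Z)]=0$. Gaussian integration by parts gives

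$$\mathbb E\psi'''(Z)=\kappa h(\lambda)(\nu(\lambda)-1)-h(\mu)(\nu(\mu)-1)=-6\beta h(\mu).$$

In particular $\beta=O(\gamma)$. We apply Lemma 4, after rescaling, to the three even functions

$$s^4,\qquad s\psi(s),\qquad\int_0^s\psi+\tfrac14\beta h(\mu)s^4.$$

The fourth derivative of the last one has Gaussian mean zero. We obtain

$$\|k\|_2=O(1/m),\quad\|\theta^Te\|_2=O(\kappa\gamma/m),\quad\|P_\theta e+\beta h(\mu)k\|_2=O(\kappa\gamma m^{-3/2}).\tag{13}$$

Consequently $\|e\|_2=O(\kappa\gamma/m)$.

Next we examine the Jacobian $H=\nabla G(\mu\theta)=\mathbb E[a(\theta^Tx)xx^T]$, where $a(s)=g'(\mu s)$. Let $\phi$ and $\chi$ be the even functions that vanish at zero and satisfy $\phi''=a$ and $\chi'(s)=sa(s)$. Then

$$P_\theta HP_\theta=\nabla_S^2f_\phi+f_{s\phi'}P_\theta,\qquad P_\theta H\theta=\nabla_Sf_\chi,\qquad\theta^TH\theta=f_{s^2a}.$$

Since $\mathbb E[Z\phi'(Z)]=\mathbb Ea(Z)=h(\mu)/\mu$, Lemma 4 shows that

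$$\eta:=\Big\|H-\frac{h(\mu)}\mu P_\theta-h'(\mu)\theta\theta^T\Big\|_{\rm op}\quad\text{satisfies}\quad\|\eta\|_2=O(m^{-1/2}).\tag{14}$$

It remains to solve $G(\mu\theta+d)-G(\mu\theta)=e$ for $d=\tilde w-\mu\theta$. We have $g'(s)\ge\exp(-|s|)/2$. For a unit vector $z$, Jensen's inequality under the probability weight $(z^Tx)^2$, followed by Hölder's inequality, gives

$$z^T\nabla G(v)z\ge\tfrac12\exp(-B\|v\|).$$

Put $c_0=\frac12\exp(-B(\lambda+1))$. Integrating along $d$ shows that $\|e\|\ge c_0\min\{1,\|d\|\}$.

Suppose $\|e\|<c_0$, so that $\|d\|=O(\|e\|)$. Taylor's formula gives $\|e-Hd\|\le B\|d\|^2$. Also, for every $z\neq-\theta$,

$$\frac{\theta+z}{\|\theta+z\|}=\theta+P_\theta z+O(\|z\|^2).$$

Taking $z=d/\mu$, we conclude that

$$\Big\|\frac{\tilde w}{\|\tilde w\|}-\theta-\frac{P_\theta e}{h(\mu)}\Big\|=O\Big(\eta\,\frac{\|e\|}\kappa+\frac{\|e\|^2}{\kappa^2}\Big).\tag{15}$$

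If $\|e\|\ge c_0$, eq. (15) still holds, since its left side is at most $2+O(\|e\|/\kappa)$.

Taking expectations in eq. (15), and using eqs. (13), (14) and the Cauchy–Schwarz inequality, proves the first part of eq. (11). The second follows from $\beta\|k\|_2=O(\gamma/m)$, because the angle between two unit vectors is at most $\pi/2$ times their distance.

For i.i.d. coordinates the Poincaré inequality tensorises, so $K$ does not depend on $m$. Here $\mathbb E[(\theta^Tx)^3x_i]=3\theta_i+c_4\theta_i^3$, and therefore

$$\|k(\theta)\|^2=c_4^2\Big(\sum_i\theta_i^6-\big(\sum_i\theta_i^4\big)^2\Big).$$

Write $\theta$ as a normalised Gaussian vector. The law of large numbers gives $m^2\|k(\theta)\|^2\to(15-9)c_4^2$ in probability, and eq. (12) follows from eq. (11). □

An isotropic log-concave input has $B$ bounded by an absolute constant. By Klartag [13], it satisfies eq. (8) with $K\le C\log m$. For all such inputs the mean angle is thus at most $C(\lambda)\gamma(\log m)^{C_0}/m$.

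Theorem 3 also locates the sample size at which this rotation starts to matter.

**Corollary 1.** *In the setting of Theorem 3, fix $K,\lambda,\gamma$. Let $\hat w$ be the LR fit to $n$ i.i.d. noisy examples, where $m\to\infty$ and $n/m\to\infty$. Then*

$$\angle(\hat w,w)=O_P\big(\sqrt{m/n}+1/m\big).$$

*For i.i.d. coordinates from a fixed law and $n/m^3\to\infty$, eq. (12) holds with $\hat w$ in place of $\tilde w$.*

*Proof.* By the preceding proof, $\|\tilde w-\mu\theta\|\le\mu/2$ with probability tending to one. Condition on such a $\theta$. The gradient of the average LR loss at $\tilde w$ has mean zero and mean square at most $m/n$.

For the Hessian we use the small-ball argument of [14]. The Paley–Zygmund and Chebyshev inequalities give constants $p,R>0$ such that

$$\Pr\big(|z^Tx|\ge1/2,\ |v^Tx|\le R\big)\ge p\quad\text{whenever }\|z\|=1,\ \|v-\tilde w\|\le1.$$

These events form a class of VC dimension $O(m)$. With probability tending to one, all their empirical frequencies exceed $p/2$. The empirical Hessian is then at least $p\sigma'(R)I/8$ on the unit ball around $\tilde w$. Convexity gives $\|\hat w-\tilde w\|=O_P(\sqrt{m/n})$, and Theorem 3 finishes the proof. □

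In this setting, LR therefore keeps the rate $\sqrt{m/n}$ for $n=O(m^3)$. For i.i.d. coordinates with $c_4\ne0$, it loses that rate once $n\gg m^3$.

## 4 Examples

We illustrate Theorem 3 with exact calculations. Table 1 evaluates eq. (12) for three coordinate laws. The last two rows show that the order $1/m$ cannot be improved, at any noise rate or signal strength.

**Table 1.** Limiting rotation of the LR boundary for standardised i.i.d. coordinates.

| Coordinate law | $c_4$ | Limit of $m\,\angle(\tilde w,w)$ |
|---|---|---|
| Gaussian | $0$ | $0$ |
| Uniform | $-6/5$ | $\frac65\sqrt6\,\beta$ |
| Laplace | $3$ | $3\sqrt6\,\beta$ |

Next we show that sub-Gaussian tails and a concentrated norm cannot replace the Poincaré inequality. Let $m$ be even and let $J=\operatorname{diag}(I_{m/2},-I_{m/2})$. Draw $x$ from the equal mixture of the laws $N(0,\Sigma_\pm)$, where $\Sigma_\pm=I\pm J/2$. This input is symmetric, isotropic and uniformly sub-Gaussian. Its norm has the same law under both components, so $\operatorname{Var}\|x\|$ is bounded.

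Gaussian integration by parts gives

$$G(v)=\tfrac12\sum_\pm b(v^T\Sigma_\pm v)\,\Sigma_\pm v,\qquad b(t^2)=h(t)/t.$$

Write $w=(w_1,w_2)$ in blocks. The map $G$ preserves the plane spanned by $(w_1,0)$ and $(0,w_2)$, so $\tilde w$ lies in that plane. In orthonormal coordinates along these two vectors, $G$ is a smooth map that does not depend on $m$.

We expand it about the diagonal, using $t^2b'(t^2)/b(t^2)=(\nu(t)-1)/2$. In polar coordinates, $G$ acts as

$$\Big(t,\ \frac\pi4+\epsilon\Big)\longmapsto\Big(h(t)+O(\epsilon^2),\ \frac\pi4+\frac{3+\nu(t)}4\,\epsilon+O(\epsilon^2)\Big).$$

Fix $\lambda$ and $\gamma$, and let $w$ have polar coordinates $(\lambda,\pi/4+\epsilon)$. Then eq. (2) and the inverse function theorem give

$$\angle(\tilde w,w)=\frac{6\beta}{3+\nu(\mu)}\,|\epsilon|+O(\epsilon^2).$$

For uniform $\theta$, we have $\sin2\epsilon=-\theta^TJ\theta$, so $\sqrt m\,\epsilon$ converges in law to $N(0,1/2)$. The angle is therefore of exact order $m^{-1/2}$.

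## 5 Conclusion and Future Work

We have determined how far LR and rLR agree under symmetric flipping when the true labels are logistic. With finite variance, exact agreement for all weights is equivalent to elliptical symmetry up to sign. For bounded inputs and weights, eq. (6) gives the worst-case price of ignoring the noise. For centred isotropic inputs with bounded Poincaré constant and a random true direction, the mean angle is $O(1/m)$, and its leading term is a gradient of the kurtosis.

Three questions remain open here. We do not know whether one noise rate suffices in Theorem 1(a) when the variance is infinite. Our bound for general log-concave inputs carries logarithmic factors from the Poincaré constant. Finally, Theorem 3 does not cover an intercept, which brings in test functions that are not even.
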